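# The Best Fixed Design for Sketching Exchangeable Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the choice of weights can reduce the dimensional factor in concentration inequalities for exchangeable matrix-valued data. The setting is fixed-design sketching: $N$ agents hold exchangeable contractions with $q$ rows, each transmits $q'$ linear combinations of its rows, and a server estimates the average. Let $\rho=Nq'/q$. Under mild conditions on the parameters, the worst-case operator-norm error of the best design is of order
$$\sqrt{\frac1\rho\left(1+\frac{\log q}{\log N}\right)}.$$
Thus the dimensional factor can be removed when $q$ is polynomial in $N$, and no design removes it beyond that range. An explicit design built from mutually unbiased bases attains this rate. Commuting designs, including those built from one discrete sine transform, pay the full factor $\sqrt{\log q}$.

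## 1 Introduction

Matrix concentration inequalities differ from their scalar counterparts by a logarithm of the dimension. Cheng and Barber [CB26] recently established such inequalities for
$$\sum_{k=1}^N W_kX_k-N\,\overline W\,\overline X=\sum_{k=1}^N(W_k-\overline W)X_k=\sum_{k=1}^NW_k(X_k-\overline X),$$
where the $W_k$ are fixed matrices and the $X_k$ are exchangeable with $\|X_k\|\le1$. Diagonal examples show that the logarithm is needed for some weights. In the sketching application of [CB26], however, the weights are ours to choose. Exchangeability also prevents the data from being tailored to individual weights: the choice $X_k=\pm W_k^\top/\|W_k\|$, for example, is generally not allowed. This raises a question: *can well-chosen weights remove the dimensional factor for all exchangeable data at once?*

For weights $W_1,\dots,W_N\in\mathbb R^{q\times q}$, define the worst-case error
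$$\mathcal R(W):=\sup\ \mathbb E\Big\|\sum_{k=1}^NW_k(X_k-\overline X)\Big\|,$$
where the supremum is over all $r\ge1$ and all exchangeable $X_1,\dots,X_N\in\mathbb R^{q\times r}$ with $\|X_k\|\le1$. Section 2 bounds $\mathcal R(W)$ from below, Section 3 bounds it from above, and Section 4 matches the two bounds. Proofs are in the appendices.

### 1.1 The sketching example

**Example (fixed-design sketching [CB26]).** Agent $k$ transmits $U_kX_k$, where $U_k\in\mathbb R^{q'\times q}$ is fixed and $\sum_kU_k^\top U_k=I_q$. The server estimates $\overline X$ by $\sum_kU_k^\top U_kX_k$. Its worst-case error is $\mathcal R(W)$ with $W_k=U_k^\top U_k$.

To allow other linear reconstructions, we call $W$ a **design** if
$$\operatorname{rank}W_k\le q'\quad\text{for all }k,\qquad\sum_{k=1}^NW_k=I_q.$$
A design is **positive** if every $W_k\succeq0$, which is exactly the situation of the example. Throughout, $N\ge2$ and
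$$s:=q/q'\ge2,\qquad\rho:=N/s.$$
So $s$ is the compression ratio, and $\rho$ is the number of transmitted rows per row to be estimated.

| Sketching scheme | Worst-case error |
|---|---|
| Discrete sine transform (DST) design of [CB26] | $\asymp\sqrt{(\log q)/\rho}$ |
| Best fixed design | $\asymp\sqrt{(1+\log_Nq)/\rho}$ |
| Gaussian sketches drawn independently of the data | $\lesssim\sqrt{1/\rho}$ |

*Table 1: Errors for square data, when $\log q\le\rho$ and the conditions of Theorem 6 hold.*

### 1.2 Related work

Weighted sums of exchangeable scalars are treated in [Bar24, LK26]. The sketching bound of [CB26] concerns designs $W_k=U^\top D_kU$ with $D_k$ diagonal, and data bounded in Frobenius norm. Such designs resemble the permutation compressors of [STR22], which are analyzed in mean squared Euclidean error. Under the Frobenius normalization, a second-moment computation gives error $O(\rho^{-1/2})$ for every positive design with $\|W_k\|\le1/\rho$. We use the operator-norm normalization of the general theorems in [CB26], under which these designs behave differently. For all of them, the combinatorial Bernstein inequality of [MJCFT14, Cor. 10.3] gives error $O(\sqrt{(\log q)/\rho})$ when $r\le q$ and $\log q\le\rho$.

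The main existing tool for removing the logarithm is intrinsic freeness [BBvH23, BvH24]. Its covariance parameter satisfies $v^2\ge q/(2N\rho)$ for every design, already for the data $X_k=\pm I_q$, so it gives no gain once $q\ge N$. The recent inequality $\mathbb E\|G\|\le2\sigma+6\kappa\sqrt{\log d}$ of [BKNPW26], for Gaussian series, replaces $v$ by a smaller parameter $\kappa$. In our problem $\kappa$ depends on the law of the data as well as on the design. Theorem 1 shows that no bound $C\rho^{-1/2}(1+N^{-c}\sqrt{\log q})$ can hold uniformly over the data.

We borrow several ideas. Bounding a random matrix through its action on low-degree polynomials is the method developed for Gaussian series in [BKNPW26], and we apply it to the Hoeffding decomposition. Our lower bound adapts the existence proof for quantum codes in [KLV00, Thms. 3 and 4]. The data that we place in the code are related to the tensor-sum counterexample in [BBvH23].

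### 1.3 Our contributions

We prove a lower bound for every design, using i.i.d. data with at most $q$ columns. We also prove a Hoeffding-type inequality that improves when no direction in $\mathbb R^q$ is covered mainly by a few agents. Its main new ingredient is Lemma 11, which divides $\log q$ by a second logarithm determined by the weights alone. Together with an explicit construction, these results give the minimax rate. It is smaller than the Bernstein rate by a factor of order $\sqrt{\log\min\{q,N\}}$.

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\log_Nq=\log q/\log N$. A bar denotes the average over $k\in[N]$. The variables $\epsilon_k$ and $\epsilon_{ki}$ are independent uniform signs.

## 2 Lower bounds for fixed weights

### 2.1 The general case

**Theorem 1 (Lower bound for every design).** *Every design satisfies*
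$$\mathcal R(W)\ge\frac1{60}\sqrt{\frac{\min\{N,\ 1+\log_Nq\}}{\rho}}.$$

The theorem rests on a statement about arbitrary weights.

**Proposition 2 (Lower bound for arbitrary weights).** *Let $A_1,\dots,A_N\in\mathbb R^{q\times q}$ sum to zero, and let $m\in[N]$ satisfy $N^{2m+7}\le q$. Suppose that every subspace of dimension at least $3q/4$ contains a unit vector $z$ with $\sum_k\|A_k^\top z\|\ge\beta$. Then*
$$\mathcal R(A)\ge\beta\sqrt{\frac m{24N}}.$$

For instance, if the $A_k$ are orthogonal matrices, then $\beta=N$ and $\mathcal R(A)\ge\sqrt{Nm/24}$. So the generic Hoeffding bound of [CB26] needs a dimensional factor for all centered orthogonal weights, however far they are from commuting.

In the proof, the data split the agents at random into $m$ groups. Each group has its own register of dimension $N+1$, in which a test vector can align with that group's fluctuation. The $m$ fluctuations then add without cancellation, and there is room for about $\log_Nq$ registers. The details are in Appendices B.1 and B.2.

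### 2.2 Commuting designs

**Proposition 3 (Commuting designs pay the full logarithm).** *There is a universal constant $c>0$ such that every positive design with commuting $W_k$ satisfies*
$$\mathcal R(W)\ge c\min\Big\{1,\sqrt{(\log q)/\rho}\Big\}.$$

This covers all designs of the form $U^\top D_kU$. The proof is in Appendix B.3.

## 3 A concentration inequality for well-spread designs

### 3.1 The Hoeffding bound

For a family $W$ of positive semidefinite matrices and a real number $m>0$, let
$$\omega_W(m):=\max_{|K|\le m}\Big\|\sum_{k\in K}W_k\Big\|.$$
For a positive design, this is the largest share of any direction carried by $m$ agents, and it is at most $1$.

**Theorem 4 (Hoeffding-type bound for well-spread designs).** *Let $W$ be a positive design with $\|W_k\|\le L$, and let $X_1,\dots,X_N\in\mathbb R^{q\times r}$ be exchangeable with $\|X_k\|\le1$. For $\delta\in(0,1)$, put $n=\lceil\log(q/\delta)\rceil$. Then for every $m\ge n$ with $Lm>1$,*
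$$\mathbb P\left\{\Big\|\sum_{k=1}^NW_kX_k-\overline X\Big\|\ge26\sqrt{Ln\left(\omega_W(m)+\frac3{\log(Lm)}\right)}\right\}\le\delta.$$

The proof is in Appendix C. The bound does not involve $r$ and imposes no commutativity condition. The DST design has $L=1/\rho$, so taking $m$ large shows that Proposition 3 is sharp when $\log q\le\rho$. That design gains nothing further, because $\omega_W(\rho)=1$ when $s$ is an integer.

### 3.2 Mutually unbiased bases

Two orthonormal bases of $\mathbb R^h$ are *mutually unbiased* if all inner products between them equal $\pm h^{-1/2}$. When $h\ge4$ is a power of $4$, Kerdock codes provide $h/2+1$ pairwise unbiased bases of $\mathbb R^h$ [CCKS97].

Given integers $b,d\ge1$, list $b$ bases $(f_{ji})_{i\in[h]}$, $j\in[b]$, by cycling through $h/2$ of these. Put
$$V_{ji}:=\frac1b\,f_{ji}f_{ji}^\top\otimes I_d.\tag{1}$$
These matrices have rank $d$ and norm $1/b$, and they sum to $I_{hd}$. Each basis occurs at most $1+2b/h$ times. Gershgorin's theorem, applied to the Gram matrix of at most $m$ of the vectors, therefore gives
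$$\omega_V(m)\le\frac1b+\frac2h+\frac m{b\sqrt h}.\tag{2}$$

**Corollary 5 (Sketching by unbiased bases).** *Suppose that $s$ is a power of $4$ and $\rho$ is an integer. Let $W$ be the design (1) with $(h,b,d)=(s,\rho,q')$. If $n=\lceil\log(q/\delta)\rceil\le\rho s^{1/4}$, then for data as in Theorem 4, with probability at least $1-\delta$,*
$$\Big\|\sum_kW_kX_k-\overline X\Big\|\le26\sqrt{\frac n\rho\left(\frac1\rho+\frac{17}{\log s}\right)}.$$

*Proof.* Take $m=\rho s^{1/4}$ in Theorem 4, and use (2) with $2/s+s^{-1/4}\le5/\log s$. ∎

## 4 The minimax rate

Corollary 5 gains a factor $\sqrt{\log s}$, which matches Theorem 1 when $s$ is a power of $N$ and $\rho\ge\log N$. For smaller compression ratios, we give each agent a subset of a basis, drawn from a family that covers all pairs equally often. This attains the optimal rate even when $s=2$.

**Theorem 6 (Minimax error of fixed-design sketching).** *Fix $\gamma\in(0,1/3]$. Suppose that $\rho\ge4\log N$ and $\log q\le\min\{\rho\log N,\ N^{1-\gamma}\}$. Then*
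$$\frac1{60}\sqrt{\frac{1+\log_Nq}\rho}\ \le\ \inf_{W\text{ a design}}\mathcal R(W)\ \le\ C_\gamma\sqrt{\frac{1+\log_Nq}\rho},$$
*where $C_\gamma$ depends only on $\gamma$. An explicit positive design attains the upper bound.*

The proof is in Appendix D. The condition $\log q\le\rho\log N$ excludes only cases in which, by Theorem 1, every design has error at least $1/60$.

**Remark (fixed versus random sketches).** Let $r\le q$, and let the $U_k$ have i.i.d. $\mathcal N(0,1/(Nq'))$ entries, independent of the data. Condition on the data and fix unit vectors $x,y$. Then $x^\top(\sum_kU_k^\top U_kX_k-\overline X)y$ is an average of $\rho q$ independent centered variables with bounded sub-exponential norms. Bernstein's inequality and a net give expected error $O(\rho^{-1/2})$. In the range of Theorem 6, a fixed design can match this guarantee if and only if $q\le N^{O(1)}$.

## 5 Discussion

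For exchangeable matrix data, the best choice of weights changes the base of the dimensional logarithm to $N$. We leave three questions open.

**Small redundancy.** For positive designs, some lower bound on $\rho$ is needed in Theorem 6. If $q'=\rho=1$, a positive design is an orthonormal basis. Taking the $X_k$ to be i.i.d. uniform permutation matrices in that basis gives a balls-in-bins problem, with error of order $\sqrt{\log N/\log\log N}$. We have not determined the rate for $\rho<4\log N$.

**Nearly exponential dimension.** The condition $\log q\le N^{1-\gamma}$ is used only for small compression ratios, to control the degree-preserving term in Lemma 10. We do not know whether it can be dropped.

**Nonlinear reconstruction.** Theorem 1 concerns estimators of the form $\sum_kW_kX_k$. A server that applies an arbitrary function to the fixed sketches might do better.

## A Technical lemmas

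**Lemma 7.** *For vectors $y_k$ and matrices $F_k$ of compatible sizes,*
$$\text{(a)}\quad\mathbb E\Big\|\sum_k\epsilon_ky_k\Big\|\ge\Big(\frac13\sum_k\|y_k\|^2\Big)^{1/2},\qquad\text{(b)}\quad\Big\|\sum_kF_ky_k\Big\|^2\le\Big\|\sum_kF_kF_k^\top\Big\|\sum_k\|y_k\|^2.$$

*Proof.* Part (a) follows from Hölder's inequality and $\mathbb E\|\sum_k\epsilon_ky_k\|^4\le3(\sum_k\|y_k\|^2)^2$. For (b), the block row $[F_1\ F_2\ \cdots]$ has squared norm $\|\sum_kF_kF_k^\top\|$. ∎

**Lemma 8 (Tverberg [Tve66]).** *Any list of at least $(D-1)(d+1)+1$ points in $\mathbb R^d$ can be partitioned into $D$ parts whose convex hulls have a common point.*

The next lemma uses a standard coupling of sampling with and without replacement.

**Lemma 9.** *Let $A_k$ and $x_k$ be fixed matrices. Let $\pi$ be a uniform permutation of $[N]$, and let $J_1,\dots,J_N$ be i.i.d. uniform on $[N]$, independent of the signs. For $p\ge1$,*
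$$\mathbb E\Big\|\sum_kA_k(x_{\pi(k)}-\bar x)\Big\|^p\le4^p\,\mathbb E\Big\|\sum_k\epsilon_kA_kx_{J_k}\Big\|^p.$$

*Proof.* Given $J$, draw $\pi$ uniformly among the permutations that agree with $J$ in the most positions. The number of agreements is then the number of distinct values of $J$. The law of $(J,\pi)$ is invariant under relabeling positions and under relabeling values. Hence $\pi$ is uniform, and $\mathbb P(J_k=j\mid\pi)$ equals $\alpha:=1-(1-1/N)^N$ if $j=\pi(k)$ and $(1-\alpha)/(N-1)$ otherwise. It follows that
$$\mathbb E[x_{J_k}-\bar x\mid\pi]=\big(1-(1-1/N)^{N-1}\big)(x_{\pi(k)}-\bar x).$$
The scalar factor is at least $1/2$. So Jensen's inequality replaces $\pi$ by $J$ at the cost of $2^p$, and symmetrization costs another $2^p$. ∎

## B Proofs for Section 2

### B.1 Proof of Proposition 2

Let $\mathcal F=(\mathbb Re_0\oplus\mathbb R^N)^{\otimes m}$, which has dimension $D=(N+1)^m\le N^{2m}$.

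**Step 1: A subspace on which the weights have product form.** Let $T=DN^2$. Choose unit vectors $z_1,\dots,z_T$ successively, so that $\sum_k\|A_k^\top z_t\|\ge\beta$ and $z_t$ is orthogonal to $z_{t'}$ and $A_kA_l^\top z_{t'}$ for all $t'<t$ and $k,l\in[N]$. This is possible because the number of linear constraints is at most $T(N^2+1)\le N^{2m+7}/4\le q/4$.

The Gram matrices $\Gamma^{(t)}=(\langle A_k^\top z_t,A_l^\top z_t\rangle)_{k,l}$ lie in a space of dimension $N(N+1)/2\le N^2-1$. By Lemma 8, there are a partition $P_1,\dots,P_D$ of $[T]$ and probability weights $(\lambda_t)_{t\in P_i}$ on each part such that
$$\Gamma:=\sum_{t\in P_i}\lambda_t\Gamma^{(t)}$$
does not depend on $i$. The vectors $\sum_{t\in P_i}\sqrt{\lambda_t}\,z_t$, $i\in[D]$, are the columns of an isometry $Q:\mathcal F\to\mathbb R^q$ satisfying
$$Q^\top A_kA_l^\top Q=\Gamma_{kl}I_D.\tag{3}$$

Write $\Gamma_{kl}=\langle\zeta_k,\zeta_l\rangle$ with $\zeta_k\in\mathbb R^N$. Concavity of the square root gives $\sum_k\|\zeta_k\|\ge\beta$. By (3), the assignment $\zeta_k\otimes u\mapsto A_k^\top Qu$ preserves inner products. It therefore extends to a partial isometry $\Phi:\mathbb R^N\otimes\mathcal F\to\mathbb R^q$, zero on the orthogonal complement of the vectors $\zeta_k\otimes u$, with
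$$\Phi^\top A_k^\top Qu=\zeta_k\otimes u\qquad\text{for all }u\in\mathcal F.\tag{4}$$

**Step 2: The data.** For $i\in[m]$, define $a_i:\mathcal F\to\mathbb R^N\otimes\mathcal F$ on basis tensors by
$$a_i(e_{j_1}\otimes\cdots\otimes e_{j_m})=\mathbf 1_{j_i\ne0}\ e_{j_i}\otimes(e_{j_1}\otimes\cdots\otimes e_0\otimes\cdots\otimes e_{j_m}),$$
with $e_0$ in position $i$. The nonzero images are distinct basis tensors, so $\|a_i\|=1$.

Let $i_1,\dots,i_N$ be i.i.d. uniform on $[m]$, independent of the signs, and set
$$X_k=\epsilon_k\Phi a_{i_k}\in\mathbb R^{q\times D}.$$
These are i.i.d. contractions, and $D\le q$.

**Step 3: The test vector.** For unit vectors $y_1,\dots,y_m\in\mathbb R^N$, let $u=\bigotimes_{i=1}^m(e_0+y_i)/\sqrt2$. This is a unit vector, and $\langle\zeta\otimes u,a_iu\rangle=\frac12\langle\zeta,y_i\rangle$ for every $\zeta\in\mathbb R^N$. With $G_i=\{k:i_k=i\}$, equation (4) gives
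$$\Big\langle Qu,\sum_kA_kX_ku\Big\rangle=\frac12\sum_{i=1}^m\Big\langle\sum_{k\in G_i}\epsilon_k\zeta_k,\ y_i\Big\rangle.$$
Maximize over the $y_i$ for each realization, and then apply Lemma 7(a) and the Cauchy–Schwarz inequality:
$$\mathbb E\Big\|\sum_kA_kX_k\Big\|\ge\frac1{2\sqrt3}\,\mathbb E\sum_i\Big(\sum_{k\in G_i}\|\zeta_k\|^2\Big)^{1/2}\ge\frac1{2\sqrt3}\sum_k\|\zeta_k\|\,\mathbb E\big[|G_{i_k}|^{-1/2}\big].$$
Since $\mathbb E|G_{i_k}|=1+(N-1)/m\le2N/m$, Jensen's inequality completes the proof. ∎

### B.2 Proof of Theorem 1

Let $A_k=W_k-I_q/N$, so that $\mathcal R(W)=\mathcal R(A)$.

**Step 1: The subspace condition holds with $\beta=\sqrt{s/12}$.** Let $E\in\mathbb R^{q\times d}$ have orthonormal columns, where $d\ge3q/4$. The matrices $W_k'=E^\top W_kE$ have rank at most $q'$ and sum to $I_d$. Put $A_k'=E^\top A_kE$ and $\eta=q'/d<1$.

Choose orthogonal projections $P_k$ of rank exactly $q'$ with $P_kW_k'=W_k'$. Since $P_k-\eta I_d$ has trace zero,
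$$\operatorname{Tr}\big((P_k-\eta I_d)A_k'\big)=(1-\eta)\operatorname{Tr}W_k',\qquad\|P_k-\eta I_d\|_F^2=d\eta(1-\eta).$$
Applying Cauchy–Schwarz and summing over $k$ yields
$$\sum_k\|A_k'\|_F\ge\sqrt{d(1/\eta-1)}\ge\sqrt{ds/4},$$
where we used $1/\eta\ge3s/4$ and $s\ge2$. For the random unit vector $z=E(\epsilon_1,\dots,\epsilon_d)^\top/\sqrt d$, Lemma 7(a) gives $\mathbb E\|A_k^\top z\|\ge\|A_k'\|_F/\sqrt{3d}$. Hence some such $z$ has $\sum_k\|A_k^\top z\|\ge\sqrt{s/12}$.

**Step 2: Choosing $m$.** Let $x=\log_Nq$. If $x\ge9$, take
$$m=\min\{N,\lfloor(x-7)/2\rfloor\}\ge\tfrac1{12}\min\{N,1+x\}.$$
Proposition 2 gives $\mathcal R(W)^2\ge m/(288\rho)$, which suffices because $288\cdot12<60^2$.

If $x<9$, take $X_k=\epsilon_kI_q$ and a vector $z$ from Step 1. Then
$$\mathcal R(W)\ge\mathbb E\Big\|\sum_k\epsilon_kA_k^\top z\Big\|\ge\frac\beta{\sqrt{3N}}=\frac1{6\sqrt\rho},$$
which also suffices. ∎

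### B.3 Proof of Proposition 3

After an orthogonal change of basis, $W_k=\operatorname{diag}(w_{k1},\dots,w_{kq})$. At most $\rho q$ of the $w_{ki}$ are nonzero. Let $n=\lfloor4\rho/3\rfloor$, so that $1\le n\le2N/3$. By Markov's inequality, for at least $q/4$ indices $i$ the set $\{k:w_{ki}\ne0\}$ is contained in a set $S_i$ of size exactly $n$.

Take $X_k=\operatorname{diag}(\epsilon_{k1},\dots,\epsilon_{kq})$. For the indices above, let $\xi_i=n^{-1}\sum_{k\in S_i}\epsilon_{ki}$. Given all the $\xi_i$, the $i$th diagonal entry $\sum_k(w_{ki}-1/N)\epsilon_{ki}$ of the error has conditional mean $(1-n/N)\xi_i$. Jensen's inequality therefore gives
$$\mathcal R(W)\ge\tfrac13\,\mathbb E\max_i|\xi_i|.$$
The $\xi_i$ are at least $q/4$ independent averages of $n$ signs. By the standard lower bound on binomial tails, this expected maximum is at least a universal constant times $\min\{1,\sqrt{(\log q)/n}\}$. ∎

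## C Proofs for Section 3

### C.1 Proof of Theorem 4

Call a finite family $B=(B_\alpha)$ of $q\times r$ matrices *admissible* if $\sum_\alpha B_\alpha B_\alpha^\top\preceq I_q$ and $\sum_\alpha B_\alpha^\top B_\alpha\preceq I_r$. Let $\mathcal K$ be the Euclidean space with orthonormal basis $(e_\alpha)$. For symmetric $A_1,\dots,A_N\in\mathbb R^{q\times q}$, define
$$T:\mathbb R^r\otimes(\mathbb R^N\otimes\mathcal K)\to\mathbb R^q,\qquad T(x\otimes e_k\otimes e_\alpha)=A_kB_\alpha x.$$
On $\mathbb R^r\otimes(\mathbb R^N\otimes\mathcal K)^{\otimes n}$, let $T^{(t)}$ act as $T$ on $\mathbb R^r$ and the $t$th of the $n$ factors, and as the identity on the others. We use the superscript $(t)$ in the same way for other maps. Set
$$\Lambda_n(A):=\sup_{r,B}\ \sup_{\|\psi\|=1}\sum_{t=1}^n\|T^{(t)}\psi\|^2,\qquad\Delta_n(A):=\max_{|I|\le n}\Big\|\sum_{k\in I}A_k^2\Big\|,$$
where $B$ ranges over admissible families. Tensoring $\psi$ with a unit vector shows that $\Lambda_n$ is nondecreasing in $n$.

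**Lemma 10.** *For symmetric $A_k$, exchangeable contractions $X_k$, and $n\ge1$,*
$$\Big(\mathbb E\Big\|\sum_kA_k(X_k-\overline X)\Big\|^{2n}\Big)^{1/(2n)}\le4q^{1/(2n)}\Big(2\sqrt{\Lambda_n(A)}+\sqrt{n\Delta_n(A)}\Big).$$

**Lemma 11.** *Let $(V_a)$ be finitely many $q\times q$ matrices with $0\preceq V_a\preceq LI_q$ and $\sum_aV_a\preceq I_q$. Let $A_k=\sum_aO_{ka}V_a$ for a real matrix $O$. If $Lm>1$, then*
$$\Lambda_n(A)\le2L\|O\|^2\left(n\,\omega_V(m)+\frac{\log q+2n}{\log(Lm)}\right).$$

To deduce the theorem, take $A=V=W$ and $O=I_N$. Write $\sigma^2=Ln\big(\omega_W(m)+3/\log(Lm)\big)$. Since $\log q\le n\le m$, we have $\Lambda_n\le2\sigma^2$ and $n\Delta_n\le nL\,\omega_W(m)\le\sigma^2$. By Lemma 10 and Markov's inequality, the error exceeds $4\sqrt e\,(2\sqrt2+1)\sigma<26\sigma$ with probability at most $qe^{-n}\le\delta$. ∎

### C.2 Proof of Lemma 10

Apply an independent uniform permutation to the data, condition on the data, and use Lemma 9. It then suffices to show that
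$$\mathbb E\|Z\|^{2n}\le qK^{2n},\qquad Z=\sum_kA_kX_k,\qquad K=2\sqrt{\Lambda_n}+\sqrt{n\Delta_n},$$
when the $X_k$ are i.i.d. centered contractions with a finitely supported law $\mu$.

**Step 1: Decomposing multiplication by $Z$.** Complete the constant function $1$ to an orthonormal basis $1,(\chi_\alpha)$ of $L^2(\mu)$, and put $B_\alpha=\mathbb E[\chi_\alpha(X_1)X_1]$. This family is admissible by Parseval's identity.

The $L^2$ space of vector-valued functions of $(X_1,\dots,X_N)$ is the orthogonal sum of subspaces $\mathcal H_I$, $I\subseteq[N]$. Here $\mathcal H_I$ is spanned by the functions $x\prod_{k\in I}\chi_{\alpha_k}(X_k)$ with $x$ a constant vector, and we say that its elements have degree $|I|$.

Let $\mathsf E_k$ integrate out $X_k$, let $\mathsf Q_k=\mathrm{Id}-\mathsf E_k$, and let $Y_k$ be multiplication by $A_kX_k$. Since $\mathsf E_kY_k\mathsf E_k=0$, multiplication by $Z$ equals $Z_-+Z_0+Z_+$, where
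$$Z_-=\sum_k\mathsf E_kY_k\mathsf Q_k,\qquad Z_0=\sum_k\mathsf Q_kY_k\mathsf Q_k,\qquad Z_+=\sum_k\mathsf Q_kY_k\mathsf E_k.$$
These operators change the degree by $-1$, $0$ and $1$. Decompose $Z^\top$ in the same way. The adjoints of $Z_-,Z_0,Z_+$ are then $(Z^\top)_+,(Z^\top)_0,(Z^\top)_-$.

**Step 2: The degree-preserving part.** On $\mathcal H_I$, the operator $Z_0$ is multiplication by $\sum_{k\in I}A_kX_k$ followed by projection onto $\mathcal H_I$. By Lemma 7(b), its norm on degrees at most $n$ is at most $\sqrt{n\Delta_n}$.

**Step 3: The degree-lowering parts.** Let $1\le j\le n$. Embed the functions of degree $j$ isometrically as symmetric tensors, by sending, for distinct $k_1,\dots,k_j$,
$$x\prod_{t=1}^j\chi_{\alpha_t}(X_{k_t})\ \longmapsto\ \frac1{\sqrt{j!}}\sum_\pi x\otimes\bigotimes_{t=1}^j(e_{k_{\pi(t)}}\otimes e_{\alpha_{\pi(t)}}),$$
where $\pi$ runs over the permutations of $[j]$. The operator $Z_-$ maps the function on the left to
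$$\sum_{t=1}^jA_{k_t}B_{\alpha_t}x\prod_{t'\ne t}\chi_{\alpha_{t'}}(X_{k_{t'}}).$$
Under the embedding it therefore acts as $\sqrt j\,T^{(j)}$. By symmetry of the tensors,
$$\|Z_-\psi\|^2=\sum_{t=1}^j\|T^{(t)}\psi\|^2\le\Lambda_n\|\psi\|^2.$$

For $(Z^\top)_-$, the same identity holds with $T'(x\otimes e_k\otimes e_\alpha)=B_\alpha^\top A_kx$ in place of $T$. This map factors as $T'=\widehat B(T_0\otimes I_{\mathcal K})$, where $T_0(x\otimes e_k)=A_kx$ and $\widehat B(y\otimes e_\alpha)=B_\alpha^\top y$. Admissibility gives $\|\widehat B\|\le1$. Moreover, $T_0$ is the map $T$ of the one-element admissible family $\{I_q\}$. Hence
$$\sum_t\|T'^{(t)}\psi\|^2\le\sum_t\|T_0^{(t)}\psi\|^2\le\Lambda_n\|\psi\|^2.$$

**Step 4: Concluding the proof.** By Steps 2 and 3 and their adjoints, multiplication by $Z$ or $Z^\top$ has norm at most $K$ on functions of degree at most $n-1$. It raises the degree by at most one. Apply $Z^\top,Z,Z^\top,\dots$ to a constant function $e_i\in\mathbb R^q$, using $n$ factors in all. The squared $L^2$ norm of the result is $\mathbb E\,e_i^\top(ZZ^\top)^ne_i$, and it is at most $K^{2n}$. Summing over $i$ gives $\mathbb E\|Z\|^{2n}\le\mathbb E\operatorname{Tr}(ZZ^\top)^n\le qK^{2n}$. ∎

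### C.3 Proof of Lemma 11

**Step 1: Reduction to $A=V$.** By scaling, assume $\|O\|=1$. Append the columns of $(I_N-OO^\top)^{1/2}$ to $O$, and append $N$ zero matrices to $V$. This changes neither $A$ nor $\omega_V$, and it makes $O^\top$ an isometry. For a fixed $B$, the maps $T$ of the two families satisfy $T_A=T_V(I_r\otimes O^\top\otimes I_{\mathcal K})$. Applying $O^\top$ in all $n$ factors of $\psi$ shows that $\Lambda_n(A)\le\Lambda_n(V)$.

Now fix an admissible $B$. Define $R_a:\mathbb R^r\otimes\mathcal K\to\mathbb R^q$ by $R_a(x\otimes e_\alpha)=L^{-1/2}V_a^{1/2}B_\alpha x$, and let $M_a=R_a^\top R_a$. The partial trace of $M_a$ over $\mathcal K$ is $\operatorname{Tr}_{\mathcal K}M_a=L^{-1}\sum_\alpha B_\alpha^\top V_aB_\alpha$. Admissibility therefore gives
$$0\preceq M_a\preceq I,\qquad\sum_a\operatorname{Tr}_{\mathcal K}M_a\preceq L^{-1}I_r,\qquad\sum_a\operatorname{Tr}M_a\le q/L.\tag{5}$$

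**Step 2: Heavy and light positions.** Decompose a unit tensor $\psi$ into components $\psi_{\mathbf a}\in\mathbb R^r\otimes\mathcal K^{\otimes n}$, indexed by $\mathbf a=(a_1,\dots,a_n)$. Then $\nu(\mathbf a)=\|\psi_{\mathbf a}\|^2$ is a probability distribution. Call position $t$ *heavy* in $\mathbf a$ if
$$\nu(a_t\mid a_1,\dots,a_{t-1})>1/m,$$
and *light* otherwise, including when the conditioning event is null. Once the other coordinates are fixed, fewer than $m$ values of $a_t$ make $t$ heavy. We have
$$\|T^{(t)}\psi\|^2=L\sum_{(a_{t'})_{t'\ne t}}\Big\|\sum_{a_t}V_{a_t}^{1/2}R_{a_t}^{(t)}\psi_{\mathbf a}\Big\|^2.$$
Split the inner sum into its heavy and light terms, and apply Lemma 7(b) to each part. The factor $\|\sum V_a\|$ is at most $\omega_V(m)$ for the heavy part and at most $1$ for the light part. Using $\|R_a\|\le1$ in the heavy part and summing over $t$, we obtain
$$\sum_t\|T^{(t)}\psi\|^2\le2Ln\,\omega_V(m)+2L\,\mathbb E_\nu\|H_{\mathbf a}\|,\qquad H_{\mathbf a}:=\sum_{t\text{ light in }\mathbf a}M_{a_t}^{(t)}.\tag{6}$$

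**Step 3: Products involving many light positions are small.** Let $w=(t_1,\dots,t_p)$ be a nonempty word in the alphabet $[n]$, and let $J$ be its set of letters. Put
$$M_w=M_{a_{t_p}}^{(t_p)}\cdots M_{a_{t_1}}^{(t_1)}.$$
This product depends only on $a_J=(a_t)_{t\in J}$. We take its Frobenius norm on $\mathbb R^r\otimes\mathcal K^{\otimes J}$, omitting the factors on which it acts as the identity. This still bounds its operator norm. We claim that
$$\sum_{a_J}\|M_w\|_F^2\le qL^{-|J|}.\tag{7}$$

For $p=1$, this follows from (5) and $M_a^2\preceq M_a$. Appending a letter already in $J$ multiplies $M_w$ by a contraction on the same space, which preserves (7). Appending a new letter $t$ gives, by (5),
$$\sum_a\big\|M_a^{(t)}(M_w\otimes I_{\mathcal K})\big\|_F^2=\operatorname{Tr}\Big[M_w^\top\Big(\sum_a\operatorname{Tr}_{\mathcal K}(M_a^2)\otimes I\Big)M_w\Big]\le L^{-1}\|M_w\|_F^2.$$
This proves (7) by induction on $p$.

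For a fixed value $c$, the event that $a_t=c$ and $t$ is light is determined by $a_1,\dots,a_t$. Given $a_1,\dots,a_{t-1}$, it has conditional probability at most $1/m$. So the probability that $a_J$ takes a prescribed value and all positions in $J$ are light is at most $m^{-|J|}$. Combining this with (7) and Cauchy–Schwarz gives
$$\mathbb E_\nu\big[\mathbf 1\{\text{all }t\in J\text{ are light}\}\,\|M_w\|\big]\le\sqrt q\,(Lm)^{-|J|/2}.\tag{8}$$
This also holds for the empty word, for which $M_w=I$.

**Step 4: Concluding the proof.** Let $\theta=\frac12\log(Lm)>0$, and expand $e^{\theta H_{\mathbf a}}$ as a sum over words. The sum of $\theta^p/p!$ over all words with letter set exactly $J$ is $(e^\theta-1)^{|J|}$. Since $H_{\mathbf a}\succeq0$, inequality (8) yields
$$\mathbb E_\nu e^{\theta\|H_{\mathbf a}\|}=\mathbb E_\nu\|e^{\theta H_{\mathbf a}}\|\le\sqrt q\sum_{J\subseteq[n]}\Big(\frac{e^\theta-1}{\sqrt{Lm}}\Big)^{|J|}\le\sqrt q\,2^n.$$
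By Jensen's inequality, $\mathbb E_\nu\|H_{\mathbf a}\|\le(\log q+2n)/\log(Lm)$. Substituting into (6) proves the lemma. ∎

## D Proof of Theorem 6

The hypotheses give $1+\log_Nq\le1+\rho\le N$, so the lower bound follows from Theorem 1. For the upper bound, $\lesssim$ hides constants depending only on $\gamma$. The inequalities $4\log N\le\rho\le N/2$ force $\rho\ge8$.

**Step 1: Reductions.** It suffices to construct a positive design with ranks at most $q'$ in some dimension $\tilde q\in[q,4q]$. Indeed, the upper-left $q\times q$ blocks then form a positive design. Padding the data with zero rows shows that its error is no larger.

Put
$$\tau=\min\{q,N^{\gamma/2}\},\qquad g=\log\min\{q,N\},\qquad n=\lceil\log\tilde q\rceil.$$
Then $g\lesssim\log\tau$ and $g\le n\lesssim\log q\le\rho g$. Also $n/g\lesssim1+\log_Nq$, so we need error $\lesssim\sqrt{n/(\rho g)}$. For this $n$, Lemma 10 gives, for symmetric weights,
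$$\mathcal R(A)^2\lesssim\Lambda_n(A)+n\Delta_n(A).\tag{9}$$

**Step 2: Large compression ratio, $8s\ge\tau$.** Let $h$ be the smallest power of $4$ with $h\ge s$. Then $4\le h<4s$ and $g\lesssim\log h$. Take $d=q'$ and $b=\lfloor N/h\rfloor\ge\rho/8$. Let $W$ consist of the $bh$ matrices (1) and $N-bh$ zero matrices. This is a positive design in dimension $\tilde q=hq'\in[q,4q]$, with $L=1/b$.

Let $m=\max\{n,bh^{1/4}\}$. Since $n\lesssim\rho g\lesssim b\log h$, we have $m\lesssim bh^{1/4}$. By (2) and $b\ge\frac12\log N$,
$$\omega_W(m)\lesssim\frac1b+h^{-1/4}\lesssim\frac1g,\qquad\frac1{\log(Lm)}\le\frac4{\log h}\lesssim\frac1g.$$
Lemma 11, the bound $\Delta_n\le L\,\omega_W(m)$, and (9) now give $\mathcal R(W)^2\lesssim n/(\rho g)$.

**Step 3: Small compression ratio, $8s<\tau$.** Let $h$ be the largest power of $4$ with $h\le\tau$. Then $h>2s$ and $g\lesssim\log h$. Set
$$b=h/2,\qquad d=\lceil q/h\rceil\le2q/h,\qquad\ell=\lfloor h/(2s)\rfloor,\qquad\eta=\ell/h\ge1/(4s),$$
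and let $V$ be the family (1), in dimension $\tilde q=hd\in[q,2q]$.

Identify $[h]$ with the field $\mathbb F_h$, and fix a subset $S_0$ of size $\ell$. Consider the $h(h-1)$ sets $uS_0+v$, where $u,v\in\mathbb F_h$ and $u\ne0$, counted with multiplicity. The affine group is 2-transitive. So the indicator vector of a uniformly chosen set from this list has mean $\eta\mathbf 1$ and covariance
$$\eta\,\frac{h-\ell}{h-1}\Big(I_h-\frac1h\mathbf 1\mathbf 1^\top\Big)\preceq\eta I_h.\tag{10}$$

There are $bh(h-1)\le\sqrt N/2$ pairs $(j,S)$ of a basis index and a set from the list. Let $N'$ be the largest multiple of this number that is at most $N$. Then $N-N'\le\sqrt N/2$ and $\eta N'\ge\rho/8$. Assign pairs $(j_k,S_k)$ to the agents $k\le N'$, using all pairs equally often, and define
$$W_k=\frac1{\eta N'}\sum_{i\in S_k}f_{j_ki}f_{j_ki}^\top\otimes I_d,\qquad A_k=W_k-\frac1{N'}I_{\tilde q}.$$
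For $k>N'$, set $W_k=A_k=0$. Then $W$ is a positive design with ranks at most $\ell d\le q'$, and $\sum_kA_k=0$. The average of the first $N'$ data matrices is within $2(N-N')/N\le N^{-1/2}$ of $\overline X$. Hence
$$\mathcal R(W)\le\mathcal R(A)+N^{-1/2}.\tag{11}$$

We can write $A_k=\sum_{j,i}O_{k,(j,i)}V_{ji}$, where
$$O_{k,(j,i)}=\frac b{\eta N'}\,\mathbf 1_{j=j_k}\,(\mathbf 1_{i\in S_k}-\eta)\qquad\text{for }k\le N',$$
and the remaining rows of $O$ are zero. The matrix $O^\top O$ is block diagonal in $j$, and each basis is used by $N'/b$ agents. So (10) gives $\|O\|^2\le b/(\eta N')$. Applying Lemma 11 with $L=1/b$ and $m=bh^{1/4}$, together with (2), we get
$$\Lambda_n(A)\le\frac{2n}{\eta N'}\Big(\frac4h+h^{-1/4}+\frac{12}{\log h}\Big)\lesssim\frac n{\rho g}.$$

Finally, $\|A_k\|\le1/(\eta N')\le8/\rho$, while $n\lesssim N^{1-\gamma}$ and $\rho=N/s\ge N^{1-\gamma/2}$. Therefore
$$n\Delta_n(A)\le\frac{64n^2}{\rho^2}\lesssim\frac n\rho\,N^{-\gamma/2}\lesssim\frac n{\rho g}.$$
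Since $1/N\le n/(\rho g)$, inequalities (9) and (11) complete the proof. ∎
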